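# Distortion of AI Alignment Is Governed by Disagreement, Not by Reward Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Known bounds on the utilitarian distortion of Reinforcement Learning from Human Feedback (RLHF) grow with the Bradley–Terry temperature $\beta$, that is, with the scale of the rewards. They give a unanimous population the same guarantee as a polarized one. We show that distortion is governed instead by the *disagreement* $\kappa\le 2\beta$, the largest gap between two users' log-odds on the same comparison. Our main result is that standard RLHF on on-policy data, without reward clipping, has distortion $1+O(\min\{\kappa,\kappa^2\})$, uniformly in $\beta$, the KL budget and the number of alternatives. This is optimal up to the constant. Indeed, for $\kappa\le\beta$ the minimax distortion is exactly $\frac\kappa2\coth\frac\kappa2$, and Nash learning on log-odds attains it for all $\kappa$ at once. Under arbitrary distribution mismatch, the distortion of RLHF is still bounded independently of $\beta$. Its worst case is $1+\Theta(\kappa)$ for small $\kappa$ and $e^{(2+o(1))\kappa}$ for large $\kappa$. In contrast, Nash Learning from Human Feedback and reward-clipped RLHF have distortion $\Omega(\beta)$ even when all users are identical. The analysis rests on an explicit formula that recovers every difference of maximum likelihood rewards from the Borda scores, within a factor of $2\sqrt2$.

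## 1 Introduction

RLHF fits one Bradley–Terry (BT) reward to comparisons made by many people and then optimizes that reward near a reference policy (Christiano et al., 2017; Ouyang et al., 2022). When the people differ, the fitted reward need not equal their average utility. Gölz et al. (2025) measure the resulting loss by the *distortion*, the best feasible average utility divided by the average utility obtained.

The existing theory is stated in terms of the BT temperature $\beta$. Gölz et al. show that the minimax distortion is $\frac\beta2\coth\frac\beta2$, that Nash Learning from Human Feedback (NLHF; Munos et al., 2024) attains it, and that RLHF can incur $e^{\Omega(\beta)}$. Oko et al. (2026) trace the exponential loss to a mismatch between the data distribution $\mu$ and the reference policy $\pi_{\rm ref}$. For $\mu=\pi_{\rm ref}$ they prove $O(\beta)$ with reward clipping and $O(\beta^2)$ without it. They also find reward gaps above $100$ in an open-weight reward model. At that scale, even the minimax bound guarantees only about $2\%$ of the optimal utility.

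However, $\beta$ does not measure heterogeneity. If all users are identical, RLHF has distortion $1$ for every $\beta$. Large rewards can reflect nothing more than a shared view that some responses are very bad. This leads to the following questions:

> *Does RLHF lose utility only to the extent that users disagree? At a given level of disagreement, how much better can any method do?*

**Table 1.** Worst-case distortion at disagreement $\kappa\le\beta$, where $D(z)=\frac z2\coth\frac z2=1+\Theta(\min\{z,z^2\})$.

| Method | Previous bound | This paper |
|---|---|---|
| RLHF, $\mu=\pi_{\rm ref}$ | $O(\beta^2)$ | $1+\Theta(\min\{\kappa,\kappa^2\})$ (Thms. 4.1, 5.3) |
| RLHF, any mismatch | $e^{\Omega(\beta)}$ | $1+\Theta(\kappa)$ for $\kappa\le1$; $e^{(2+o(1))\kappa}$ as $\kappa\to\infty$ (Thms. 4.1, 5.2)* |
| Clipped RLHF, $\mu=\pi_{\rm ref}$ | $O(\beta)$ | $\Omega(\beta)$ even at $\kappa=0$ (Thm. 5.1) |
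| NLHF | $D(\beta)$ | $D(\beta)$ even at $\kappa=0$ (Thm. 5.1) |
| Best possible | $D(\beta)$ | exactly $D(\kappa)$ (Thms. 3.1, 5.3) |

*The worst case in this row is also taken over $\beta$.

### 1.1 Our Contributions

We define $\kappa$ as the least number such that any two users' odds on any comparison differ by a factor of at most $e^\kappa$. Every instance of the standard model has $\kappa\le2\beta$, so this refines the model without restricting it. No algorithm below needs to know $\kappa$ or $\beta$.

- Section 3 sets the benchmark. The Nash equilibrium of the log-odds game has distortion at most $D(\min\{\kappa,\beta\})$ under any mismatch.

- Section 4 contains the main theorem. On-policy RLHF has excess distortion within a constant factor of this benchmark at every level of disagreement. Under arbitrary mismatch, the learned reward is within a factor $8e^\kappa$ of the average utility at every alternative. We also give a version of the on-policy bound that tolerates outlying users.

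- Section 5 proves the lower bounds in Table 1. In particular, the previously known advantage of NLHF over RLHF is reversed, by an unbounded factor, when $\beta$ grows and $\kappa$ stays fixed. This bears directly on the question of Oko et al. about when each method should be used.

### 1.2 Related Work

**Distortion under probabilistic comparisons.** Distortion was introduced by Procaccia and Rosenschein (2006). The closest works are Gölz et al. (2025) and Oko et al. (2026). From the former we take the model and the equilibrium argument for NLHF. From the latter we take the virtual zero-utility alternative and the plan of bounding the reward above and below by utilities. Oko et al. also prove, using harmonic functions, that the learned rewards have range at most $\beta$. Lemma 4.4 is an instance-wise statement in the same spirit.

Alipour and Goyal (2026) bound the distortion of Borda, which is RLHF without a KL constraint, by $\beta\coth\frac\beta2$. Other recent work gives groupwise guarantees (Brodkey et al., 2026) or avoids the lower bound by using response times (Echenique et al., 2026). Halpern et al. (2026) survey the area. We know of no earlier distortion bound for RLHF that depends on disagreement and not on $\beta$.

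**Log-odds objectives.** Optimizing the logit of the win rate is a case of $\Psi$PO (Azar et al., 2024), and the corresponding game is among those studied by Shi et al. (2025). Our contribution here is its exact distortion. Munos et al. (2024) already note that, under a constraint, maximizing reward and maximizing win rate can select different policies.

**The BT estimator.** The estimator depends on the data only through the Borda scores (see Siththaranjan et al., 2023). The feasible score vectors are described by the inequalities of Landau (1953); see Aldous and Kolesnik (2022). Chatterjee et al. (2011) use slack in the analogous inequalities for graphs to bound a maximum likelihood estimate. Our formula uses the slack to determine each reward gap from both sides. Electrical networks, which appear in Appendix C, are an established tool for well-specified BT models (Hendrickx et al., 2019; Han et al., 2026).

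## 2 Problem Setting

We use the model of Gölz et al. (2025) and Oko et al. (2026) in the limit of infinite data. There is a finite set $A$ of alternatives and a distribution $\mathcal D$ of utility vectors $u\in[0,1]^A$. We work with $v=\beta u$ and call each point in the support of $v$ a *user*. Write $w_x=\mathbb E[v_x]$, and let $W(\pi)=\sum_x\pi_xw_x$ be the welfare of a policy $\pi$.

**Generation of preference data.** Each sampled user compares one pair drawn i.i.d. from a distribution $\mu$ with full support. With $\sigma(t)=1/(1+e^{-t})$, the win rates, log-odds and Borda scores are
$$p_{xy}=\mathbb E\,\sigma(v_x-v_y),\qquad L_{xy}=\sigma^{-1}(p_{xy}),\qquad b_x=\sum_y\mu_yp_{xy}.$$

**Reward estimation.** The reward $r$ maximizes $\sum_{x,y}\mu_x\mu_yp_{xy}\log\sigma(r_x-r_y)$, which determines it up to a shift. For $s\in\mathbb R^A$, define
$$F_s(t)=\sum_y\mu_y\sigma(t-s_y),\qquad Q_s=F_s^{-1}:(0,1)\to\mathbb R.$$
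The first-order conditions are $F_r(r_x)=b_x$. As in Oko et al., we add a virtual alternative $o$ with $v_o=0$ and $\mu_o=0$, and fix the shift by $r_o=0$. Thus $r$ is the unique solution of
$$F_r(r_x)=b_x=\mathbb E\,F_v(v_x)\quad(x\in A\cup\{o\}),\qquad r_o=0.\tag{1}$$
Since $b_x\ge b_o$, we have $r\ge0$. Write $R(\pi)=\sum_x\pi_xr_x$.

**Policy optimization.** For $\tau\in(0,\infty]$, let $\Pi=\{\pi:\mathrm{KL}(\pi\|\pi_{\rm ref})\le\tau\}$. RLHF outputs any maximizer $\pi_{\rm RLHF}$ of $R$ over $\Pi$. NLHF outputs a maximizer over $\Pi$ of $\min_{\pi'\in\Pi}\sum_{x,y}\pi_x\pi'_y(2p_{xy}-1)$. The mismatch is $B=\max_x|\log(\mu_x/\pi_{\rm ref}(x))|\in[0,\infty]$.

**Distortion.** Let $\pi^*$ maximize $W$ over $\Pi$, and let $W^*=W(\pi^*)$. Then ${\sf Dist}(\pi)=W^*/W(\pi)$, with $0/0=1$.

**Disagreement.** We define
$$\kappa=\sup_{\text{users }v,v'}\ \max_{x,y\in A}\ \big[(v_x-v_y)-(v'_x-v'_y)\big].$$
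Replacing each $v$ by $v-\min_yv_y$ changes neither the data nor $\kappa$. It lowers all welfares by the same amount, so it cannot decrease distortion. After this replacement, $v_x-v_o=\max_y(v_x-v_y)$. In upper bounds stated in terms of $\kappa$, we may therefore assume:

> **(N)** For all $x,y\in A\cup\{o\}$, the gap $v_x-v_y$ varies by at most $\kappa$ across users.

**Conventions.** The letter $C$ denotes absolute constants that may change from line to line. We put $T(z)=\tanh\frac z2=2\sigma(z)-1$, so that $D(z)=z/(2T(z))$, with $D(0)=1$. We use freely that $\sigma$ is $\frac14$-Lipschitz, that $\log\sigma$ and $\log\sigma'$ are $1$-Lipschitz, and that
$$\tfrac14e^{-|z|}\le\tfrac12\sigma(-|z|)\le\sigma'(z)\le\sigma(-|z|)\le e^{-|z|}.\tag{2}$$

## 3 Warm-up: Nash Learning on Log-Odds

Let $\pi_{\rm LO}$ maximize $\min_{\pi'\in\Pi}\pi^\top L\pi'$ over $\pi\in\Pi$. For a single user, $L_{xy}=v_x-v_y$, so this method coincides with RLHF.

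**Theorem 3.1.** *For every instance, ${\sf Dist}(\pi_{\rm LO})\le D(\min\{\kappa,\beta\})$.*

Gölz et al. linearize the win rate, which costs $D(\beta)$ even for one user. The log-odds admit a linearization that costs only $D(\kappa)$. The proof is in Appendix A.

**Lemma 3.2.** *Assume (N) and let $D=D(\min\{\kappa,\beta\})$. For all $x,y\in A\cup\{o\}$,*
$$\text{(a)}\quad \frac{w_x}D-w_y\le L_{xy}\le w_x-\frac{w_y}D,\qquad\qquad\text{(b)}\quad|L_{xy}-(w_x-w_y)|\le\min\Big\{\kappa,\frac{\kappa^2}8\Big\}.$$

*Proof of Theorem 3.1.* The matrix $L$ is skew-symmetric and $\Pi$ is convex and compact, so the game has value $0$. By (a),
$$0\le\pi_{\rm LO}^\top L\pi^*\le W(\pi_{\rm LO})-W^*/D.\qquad\square$$

## 4 RLHF in the AI Alignment Setting

We now state the main theorem. No reward clipping is applied.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $A$, $\mathcal D$, $\beta$, $\mu$, $\pi_{\rm ref}$ and $\tau$:*

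*(a) If $B<\infty$, then ${\sf Dist}(\pi_{\rm RLHF})\le1+Ce^{2B}\min\{\kappa,\kappa^2\}$.*

*(b) Regardless of $B$, ${\sf Dist}(\pi_{\rm RLHF})\le\min\{32e^{2\kappa},\ 1+C(e^{2\kappa}-1)\}$.*

**Optimality at every level of disagreement.** When $\mu=\pi_{\rm ref}$, part (a) and Theorem 5.3 show that the excess distortion ${\sf Dist}-1$ of RLHF is minimax optimal up to a constant. This holds even against algorithms that are told $\kappa$. Taking $\kappa=2\beta$ gives $O(\beta)$ for $\beta\ge1$ as a special case.

**The role of mismatch.** By part (b), mismatch can amplify disagreement but cannot create a loss that grows with the reward scale alone. For small $\kappa$, it can turn a second-order loss into a first-order one. For large $\kappa$, it can turn a linear loss into an exponential one.

### 4.1 Proof Overview of Theorem 4.1

Lemma 3.2 controls each pair separately. The estimator, however, couples all pairs with weights $\mu_x\mu_y\sigma'(r_x-r_y)$. A direct perturbation argument therefore loses factors depending on $e^\beta$ and $\min_x\mu_x$. We avoid this by solving (1) up to a constant factor.

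#### 4.1.1 A Formula for the Learned Reward

For a win-rate matrix $P$, a set $S\subseteq A$ and $b\in(0,1)$, define
$$U_P(S)=\sum_{x\in S,\,y\notin S}\mu_x\mu_yP_{yx},\qquad\Psi_P(b)=\min_{S\subseteq A}\Big\{\big(b-\mu(S^c)\big)^2+2U_P(S)\Big\}.$$
Here $U_P(S)$ is the mass of comparisons that $S$ loses to its complement, which is the slack in Landau's inequality. For $s\in\mathbb R^A$, we write $U_s$ and $\Psi_s$ when $P_{xy}=\sigma(s_x-s_y)$.

**Theorem 4.2.** *We have $\Psi_r(b)=\Psi_p(b)=b^2-2\sum_y\mu_y(b-b_y)_+$. Moreover, for every $s\in\mathbb R^A$ and $0<b'\le b<1$,*
$$\frac1{\sqrt2}\int_{b'}^b\Psi_s^{-1/2}\ \le\ Q_s(b)-Q_s(b')\ \le\ 2\int_{b'}^b\Psi_s^{-1/2}.\tag{3}$$

Since $r_x=Q_r(b_x)$, every reward gap $r_x-r_y$ is determined within a factor $2\sqrt2$ by $\int_{b_y}^{b_x}\Psi_p^{-1/2}$. Two features of $\Psi_P$ drive the rest of the proof. It is concave in $P$, which bounds the reward from above. It is monotone in $U_P$, which bounds the reward from below.

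#### 4.1.2 Comparing Reward and Welfare

The first consequence is pointwise.

**Lemma 4.3.** *Under (N), $\frac14e^{-\kappa}w_x\le r_x\le8e^\kappa w_x$ for all $x$.*

The exponential factors cannot be removed, by Theorem 5.2. On-policy, however, it suffices to bound the reward on average under policies of a special form. Call $\pi$ *monotone* if $r_x>r_y$ implies $\pi_x/\mu_x\ge\pi_y/\mu_y$.

**Lemma 4.4.** *For every population and every monotone $\pi$, we have $R(\mu)\le R(\pi)\le400\,W(\pi)$.*

For the reverse direction, it is enough that large welfare gaps are visible in the win rates.

**Lemma 4.5.** *Suppose that $\Gamma\ge1$ satisfies*
$$p_{yx}\le4\,\sigma\big((w_y-w_x)/\Gamma\big)\qquad(x,y\in A\cup\{o\}).\tag{4}$$
*Then $w_x\le\Gamma\,(12r_x+48R(\mu)+43)$ for all $x$. Under (N), we moreover have*
$$w_x\le91(1+\kappa)\big(r_x+R(\mu)\big).$$

These lemmas are proved in Appendix B. They lose constant factors, so the regime $\kappa\to0$ needs a separate estimate, proved in Appendix C.

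**Lemma 4.6.** *There is an absolute $\kappa_0\in(0,1]$ such that, under (N) with $\kappa\le\kappa_0$, every $x$ satisfies*
$$|r_x-w_x|\le C\min\big\{\kappa\,w_x,\ \kappa^2\big(w_x+W(\mu)\big)\big\}.$$

#### 4.1.3 Putting the Bounds Together

*Proof of Theorem 4.1.* Assume (N) and write $\pi=\pi_{\rm RLHF}$, so that $R(\pi^*)\le R(\pi)$. Lemma 4.3 gives
$$W^*\le4e^\kappa R(\pi^*)\le4e^\kappa R(\pi)\le32e^{2\kappa}W(\pi).\tag{5}$$

**(i) When $\kappa\le\kappa_0$.** We have
$$W^*-W(\pi)\le\sum_x(\pi^*_x+\pi_x)|r_x-w_x|.$$
By Lemma 4.6, this is at most $C\kappa W^*$. If $B<\infty$, it is also at most $C\kappa^2e^BW^*$, because $W(\mu)\le e^BW(\pi_{\rm ref})\le e^BW^*$. By (5), $W^*\le CW(\pi)$, and both parts follow.

**(ii) When $\kappa>\kappa_0$.** Part (b) follows from (5). For part (a), observe that $r_x>r_y$ implies $\pi_x/\pi_{\rm ref}(x)\ge\pi_y/\pi_{\rm ref}(y)$. Otherwise, moving a little mass from $y$ to $x$ would raise $R$ and lower the KL divergence.

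Hence the policy $\pi'_x=\pi_x\mu_x/(Z\pi_{\rm ref}(x))$ is monotone, where the normalizer $Z$ lies in $[e^{-B},e^B]$. Since $e^{-B}\pi\le Z\pi'\le e^B\pi$, Lemma 4.4 gives
$$R(\pi)\le400\,e^BZ\,W(\pi')\le400\,e^{2B}W(\pi),\qquad R(\mu)\le400\,W(\pi')\le400\,e^{2B}W(\pi).$$
By Lemma 4.5,
$$W^*\le91(1+\kappa)\big(R(\pi)+R(\mu)\big)\le Ce^{2B}(1+\kappa)W(\pi).$$
Finally, $1+\kappa\le C\min\{\kappa,\kappa^2\}$ for $\kappa>\kappa_0$. $\square$

### 4.2 Populations with Outliers

A very small group of users can make $\kappa$ large. A purely multiplicative guarantee must account for such groups. In the instances behind Theorem 5.3, the variance of every $v_x$ tends to $0$ while the distortion tends to $D(\min\{\kappa,\beta\})$. If we allow an additive term, however, a tail condition suffices.

**Corollary 4.7.** *Let $\mu=\pi_{\rm ref}$, and suppose that $\mathbb E\exp(|v_x-w_x|/s)\le2$ for all $x$. Then*
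$$W^*\le C(1+s)\big(W(\pi_{\rm RLHF})+1\big).$$

*Proof.* Let $\Gamma=\max\{1,2s\}$. Since $\sigma(z)\le e^{z/\Gamma}$, the Cauchy–Schwarz inequality gives $p_{yx}\le2e^{(w_y-w_x)/\Gamma}$. This implies (4) when $w_y\le w_x$, and (4) is trivial otherwise. Both $\pi^*$ and $\mu$ are feasible, so Lemma 4.5 gives $W^*\le\Gamma(60R(\pi_{\rm RLHF})+43)$. Since $\pi_{\rm RLHF}$ is monotone, Lemma 4.4 completes the proof. $\square$

The added $1$ equals $1/\beta$ in the original utility units. As an example, suppose that for each $x$, all but a fraction $\delta\le\frac14$ of users have $|v_x-w_x|\le k$. Then one can take $s=\max\{3k,\,2\beta/\log(1/\delta)\}$.

## 5 Lower Bounds

The proofs are in Appendix D. They use reference policies for which the KL constraint becomes a linear budget with prices of our choice.

### 5.1 Lower Bounds for NLHF and Reward Clipping

The clipped RLHF of Oko et al. fixes $0<c\le\frac1{316}$ and truncates $r$ to $[r_{\min},r_{\min}+2c]$, where $F_r(r_{\min})=\frac12-\frac{c^3}{16}$.

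**Theorem 5.1.** *Fix $\beta\ge1$ and $0<\tau<\infty$. Consider instances with one user, three alternatives and $\mu=\pi_{\rm ref}$. The supremum of the distortion over these instances is at least $D(\beta)$ for NLHF, and at least $\beta/(2c)$ for clipped RLHF.*

Gölz et al. prove that NLHF never exceeds $D(\beta)$, so its entire worst case occurs without any heterogeneity. Both methods saturate, and so undervalue an alternative that is expensive in KL but much better. Unclipped RLHF has distortion $1$ on these instances.

### 5.2 Lower Bound for RLHF under Mismatch

**Theorem 5.2.** *Fix $\kappa>0$ and $0<\tau<\infty$. Over instances with disagreement $\kappa$ and arbitrary $\beta$, $\mu$ and $\pi_{\rm ref}$, the supremum of ${\sf Dist}(\pi_{\rm RLHF})$ is at least $e^\kappa(e^\kappa-1)/\kappa$.*

This bound equals $1+\frac32\kappa+O(\kappa^2)$ for small $\kappa$ and $e^{(2-o(1))\kappa}$ for large $\kappa$. It matches Theorem 4.1(b) in both regimes.

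### 5.3 Algorithm-Independent Lower Bound

The next result rescales the constructions of Gölz et al. and Oko et al. It shows that Theorem 3.1 is exactly tight.

**Theorem 5.3.** *Fix $\kappa,\beta>0$ and $\tau\in(0,\infty]$. Consider any possibly randomized algorithm that is given $p$, $\mu$, $\kappa$, $\beta$ and $\tau$ and outputs a policy in $\Pi$. Over instances with $\mu=\pi_{\rm ref}$ and disagreement at most $\kappa$, the supremum of $W^*$ divided by its expected welfare is at least $D(\min\{\kappa,\beta\})$.*

## 6 Discussion and Practical Implications

A wide range of learned rewards is not, by itself, evidence that RLHF is distorted. What matters is how far users' log-odds differ on the same pair.

The results also clarify the choice of method. With on-policy data, no algorithm improves the worst-case excess distortion of RLHF by more than a constant factor. With severe mismatch and large disagreement, a game-based method is exponentially better. That game should be played on log-odds, because raw win rates discard preference strength even when everyone agrees on it. Narrow reward clipping has the same cost.

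Our bounds concern infinite data and unrestricted reward functions. The constants in Theorem 4.1 are large and were not optimized. Two questions remain open.

- **What is the right dependence on moderate mismatch?** Our rates are tight for bounded $B$ and, in the sense of Table 1, for unrestricted $B$. We do not claim that the factor $e^{2B}$ is tight in between.

- **What survives with finite data?** Estimating a large log-odds directly takes exponentially many comparisons. It would be useful to know which reward classes preserve independence from $\beta$ at polynomial sample sizes.

## A Proof of Lemma 3.2

Let $\Delta=v_x-v_y$ and $k=\min\{\kappa,\beta\}$. The case $k=0$ is trivial. By skew-symmetry, it suffices to prove the upper bounds on $L_{xy}$.

For (b), both $L_{xy}$ and $\mathbb E\Delta$ lie in the convex hull of the range of $\Delta$, which has length at most $\kappa$. Also, $\sigma(\Delta)$ is a concave function of $e^\Delta$. Jensen's inequality and Hoeffding's lemma then give $L_{xy}\le\log\mathbb Ee^\Delta\le\mathbb E\Delta+\kappa^2/8$.

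For (a), we prove
$$L_{xy}\le\mathbb E\Delta_+-\mathbb E\Delta_-/D.\tag{6}$$
This suffices, because $D\ge1$ and $w_x-\mathbb E\Delta_+=w_y-\mathbb E\Delta_-=\mathbb E\min\{v_x,v_y\}\ge0$.

**(i) When $\Delta\ge-k$ for all users.** The function $T$ is concave on $[0,\infty)$. Hence $\mathbb ET(\Delta_+)\le T(\mathbb E\Delta_+)$ and $T(\Delta_-)\ge\Delta_-/(2D)$. Since $T$ is $\frac12$-Lipschitz,
$$T(L_{xy})=\mathbb ET(\Delta)\le T(\mathbb E\Delta_+)-\frac{\mathbb E\Delta_-}{2D}\le T\Big(\mathbb E\Delta_+-\frac{\mathbb E\Delta_-}D\Big).$$

**(ii) Otherwise.** Then $k=\kappa$ and $-\Delta=a+Z$, with a constant $a\ge0$ and $Z\in[0,\kappa]$. Let $\phi(t)=\sigma^{-1}(\mathbb E\sigma(t+Z))$. The argument of case (i), applied to $-Z$, gives $\phi(0)\ge\mathbb EZ/D$. As $L_{xy}=-\phi(a)$, it remains to show that $\phi'(t)\ge1/D$ for $t\ge0$.

Put $X=\sigma(t+Z)$, $s_0=\sigma(t)$, $s_1=\sigma(t+\kappa)$ and $h=\kappa/2$. Then
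$$\phi'(t)=\frac{\mathbb E[X(1-X)]}{\mathbb EX\,(1-\mathbb EX)},$$
which is the attenuation factor of Neuhaus et al. (1991). Expanding $(X-s_0)(s_1-X)\ge0$ gives $X(1-X)\ge s_0s_1(1-X)+(1-s_0)(1-s_1)X$. By the Cauchy–Schwarz inequality,
$$\phi'(t)\ge\frac{s_0s_1}{\mathbb EX}+\frac{(1-s_0)(1-s_1)}{1-\mathbb EX}\ge\Big(\sqrt{s_0s_1}+\sqrt{(1-s_0)(1-s_1)}\Big)^2=\frac{\cosh(t+h)+1}{\cosh(t+h)+\cosh h}.$$
The last expression increases with $t\ge0$. At $t=0$ it equals $\frac{\tanh h}{2\tanh(h/2)}$, which is at least $\frac{\tanh h}h=\frac1D$. $\square$

## B Proof of the Reward Bounds

We use two further elementary facts. First, for all real $z,z'$,
$$\sigma(z)\sigma(z')\le\sigma(z+z'),\qquad\text{and}\qquad\sigma(z+z')\le2\sigma(z)\sigma(z')\ \text{ if }z,z'\le0.\tag{7}$$
These say that $1+XY\le(1+X)(1+Y)$ for $X,Y>0$, and that $(1+X)(1+Y)\le2(1+XY)$ for $X,Y\ge1$. Second, by (2), every vector $s\ge0$ satisfies
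$$F_s(-a)\le2e^{-a}F_s(0)\qquad(a\ge0).\tag{8}$$

### B.1 Proof of Theorem 4.2

Let $P$ have Borda scores $b^P_y$. Comparisons within $S^c$ contribute $\mu(S^c)^2/2$ to $\sum_{y\notin S}\mu_yb^P_y$, so
$$U_P(S)=\sum_{y\notin S}\mu_yb^P_y-\tfrac12\mu(S^c)^2.$$
Thus $U_P$ depends only on the Borda scores. In particular, (1) gives $U_r=U_p$. Furthermore,
$$\big(b-\mu(S^c)\big)^2+2U_P(S)=b^2-2\sum_{y\notin S}\mu_y(b-b_y^P),$$
which is minimized by $S=\{y:b^P_y>b\}$. This proves the first claim.

Now fix $s$ and $t$, and let $b=F_s(t)$. The minimizing set is $S=\{x:s_x>t\}$. Put
$$\alpha=\sum_{x\in S}\mu_x\sigma(t-s_x),\qquad\gamma=\sum_{y\notin S}\mu_y\sigma(s_y-t).$$
Then $b-\mu(S^c)=\alpha-\gamma$, and (7) gives $\alpha\gamma\le U_s(S)\le2\alpha\gamma$. Hence
$$\alpha^2+\gamma^2\le\Psi_s(b)\le(\alpha+\gamma)^2.$$
By (2), we also have $\frac12(\alpha+\gamma)\le F_s'(t)\le\alpha+\gamma$. Therefore
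$$\tfrac12\sqrt{\Psi_s(F_s(t))}\le F_s'(t)\le\sqrt{2\Psi_s(F_s(t))}.\tag{9}$$
Integrating $Q_s'(b)=1/F_s'(Q_s(b))$ gives (3). $\square$

### B.2 Proof of Lemma 4.3

We first compare the slope of $F_r$ with that of each user.

**Lemma B.1.** *Assume (N). Let $\xi=\xi(v)$ be such that $\xi-v_y$ varies by at most $\kappa$ across users, for every $y\in A$. Let $b=\mathbb EF_v(\xi)$ and $t=Q_r(b)$. Then every user satisfies*
$$\tfrac14e^{-\kappa}F_r'(t)\le F_v'(\xi)\le8e^\kappa F_r'(t).$$

*Proof.* For a fixed set $S$, define
$$\alpha_v=\sum_{x\in S}\mu_x\sigma(\xi-v_x),\qquad\gamma_v=\sum_{y\notin S}\mu_y\sigma(v_y-\xi),$$
and let $\bar\alpha,\bar\gamma$ be their means. Each of $\alpha_v$, $\gamma_v$ and $U_v(S)$ varies by a factor of at most $e^\kappa$ across users. Also, $b-\mu(S^c)=\bar\alpha-\bar\gamma$ and $U_p(S)=\mathbb EU_v(S)$. Fix a user $v$.

For the lower bound, take $S=\{y:v_y>\xi(v)\}$. By (7) and (2),
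$$\Psi_p(b)\le\bar\alpha^2+\bar\gamma^2+4e^\kappa\alpha_v\gamma_v\le2e^{2\kappa}(\alpha_v+\gamma_v)^2\le8e^{2\kappa}F_v'(\xi)^2.$$
Now (9) gives $F_r'(t)\le4e^\kappa F_v'(\xi)$.

For the upper bound, let $S$ attain the minimum in $\Psi:=\Psi_p(b)$. If $\bar\gamma\le\bar\alpha/2$, then $\alpha_v\le e^\kappa\bar\alpha\le2e^\kappa\sqrt\Psi$. Otherwise, by (7),
$$\Psi\ge2U_p(S)\ge2\,\mathbb E_{v'}[\alpha_{v'}\gamma_{v'}]\ge2e^{-\kappa}\alpha_v\bar\gamma\ge e^{-\kappa}\alpha_v\bar\alpha\ge e^{-2\kappa}\alpha_v^2.$$
In both cases $\alpha_v\le2e^\kappa\sqrt\Psi$, and by symmetry the same holds for $\gamma_v$. By (2) and (9),
$$F_v'(\xi)\le\alpha_v+\gamma_v\le4e^\kappa\sqrt\Psi\le8e^\kappa F_r'(t).\qquad\square$$

*Proof of Lemma 4.3.* For $\theta\in[0,1]$, Lemma B.1 applies to $\xi=\theta v_x$, because
$$\theta v_x-v_y=\theta(v_x-v_y)+(1-\theta)(v_o-v_y).$$
Let $t(\theta)=Q_r(\mathbb EF_v(\theta v_x))$. By (1), $t(0)=0$ and $t(1)=r_x$. Moreover,
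$$t'(\theta)=\frac{\mathbb E[v_xF_v'(\theta v_x)]}{F_r'(t(\theta))}\in\big[\tfrac14e^{-\kappa}w_x,\ 8e^\kappa w_x\big].$$
Integrating over $\theta$ proves the lemma. $\square$

### B.3 Proof of Lemma 4.4

Call a nonempty set $S$ an *upper set* if $r_x\ge r_y$ whenever $x\in S$ and $y\notin S$. For monotone $\pi$, the nonempty superlevel sets of $\pi/\mu$ are upper sets. So $\pi$ is a mixture of the policies $\mu(\cdot\mid S)$ over upper sets $S$. It follows that
$$R(\pi)\ge R(\mu),\qquad\sum_x\pi_xb_x\ge\sum_x\mu_xb_x=\tfrac12.$$

**(i) Large rewards.** Let $S$ be an upper set with $t:=\min_{x\in S}r_x\ge70$. Draw $x\sim\mu(\cdot\mid S)$ and a user $v$ independently. We claim that
$$\mathbb P[v_x\ge t/20]\ge\tfrac16.\tag{10}$$
Put $\ell=t-\log3$ and $b=F_r(\ell)$, so that $Q_r(b)-Q_r(b_o)=\ell$. We bound the probabilities of three events.

First, let $\gamma=\sum_{y\notin S}\mu_y\sigma(r_y-t)$. By (1),
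$$\mathbb E[1-F_v(v_x)]=\mathbb E_x\sum_y\mu_y\sigma(r_y-r_x)\le\tfrac12\mu(S)+\gamma.$$
For $z\le0$ we have $\sigma(z+\log3)\ge\frac32\sigma(z)$, and for $z\ge0$ we have $\sigma(z+\log3)\ge\frac34$. Hence $1-b\ge\frac34\mu(S)+\frac32\gamma$. Markov's inequality now gives
$$\mathbb P[v_x\le Q_v(b)]=\mathbb P[1-F_v(v_x)\ge1-b]\le\tfrac23.$$

Second, by (8), Markov's inequality and $\mathbb EF_v(0)=b_o$,
$$\mathbb P[Q_v(b_o)\le-\log24]\le\mathbb P[F_v(0)\ge12b_o]\le\tfrac1{12}.$$

Third, let $\mathcal E$ be the event $Q_v(b)-Q_v(b_o)\le\ell/10$, and suppose that it has probability $\rho>0$. Since $\Psi_P$ is a minimum of affine functions of $P$,
$$\Psi_p\ge\mathbb E\Psi_v\ge\rho\,\mathbb E[\Psi_v\mid\mathcal E].$$
By Jensen's inequality, $\Psi_p^{-1/2}\le\rho^{-1/2}\,\mathbb E[\Psi_v^{-1/2}\mid\mathcal E]$. Integrate over $[b_o,b]$ and apply (3) on both sides. This gives $\ell\le2\sqrt2\,\rho^{-1/2}\ell/10$, so $\rho\le0.08<\frac1{12}$.

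With probability at least $\frac16$, none of the three events occurs. In that case $v_x\ge\ell/10-\log24\ge t/20$, which proves (10).

Now fix any $t\ge70$. Apply (10) to $S\cap\{r\ge t\}$, when it is nonempty, for each upper set $S$ in the mixture. We obtain
$$\mathbb P_{x\sim\pi}[r_x\ge t]\le6\,\mathbb P_{x\sim\pi,\,v}[v_x\ge t/20].$$
Integrating over $t\ge70$ yields $\mathbb E_{x\sim\pi}(r_x-70)_+\le120\,W(\pi)$.

**(ii) Small rewards.** We show that $\mathbb E_{x\sim\pi}\min\{r_x,1\}\le4W(\pi)$. We may assume $W(\pi)\le1$. Since $b_x\le b_o+w_x/4$ and $\sum_x\pi_xb_x\ge\frac12$, we have $b_o\ge\frac14$. For $t\ge0$, it follows that
$$F_r'(t)\ge e^{-t}F_r'(0)\ge e^{-t}b_o/2\ge e^{-t}/8.$$
Therefore
$$\frac{w_x}4\ge b_x-b_o=\int_0^{r_x}F_r'\ \ge\frac{1-e^{-r_x}}8\ge\frac{\min\{r_x,1\}}{16}.$$

Finally, $r_x\le70\min\{r_x,1\}+(r_x-70)_+$. Combining (i) and (ii) gives $R(\pi)\le400\,W(\pi)$. $\square$

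### B.4 Proof of Lemma 4.5

**(i) Comparing $F_r$ with the welfare.** Let $z=w/\Gamma\ge0$. By (4), $U_p\le4U_z$, and hence $\Psi_p\le4\Psi_z$. By (3), for $b'\le b$,
$$Q_z(b)-Q_z(b')\le4\sqrt2\,\big(Q_r(b)-Q_r(b')\big).$$
Take $b'=F_r(-\log8)$. By (8), and by (4) with $y=o$, we have $b'\le b_o/4\le F_z(0)$. So $Q_z(b')\le0$. Taking $b=F_r(t)$ gives
$$F_r(t)\le F_z(6t+13)\qquad(t\ge0).\tag{11}$$

**(ii) Locating an alternative.** Fix $x$, and let $t=r_x+4R(\mu)+1$ and $s=6t+13$. By Markov's inequality, $F_r(t)\ge\frac34\sigma(1)>\frac12$. Thus (11) gives $F_z(s)\ge\max\{b_x,\frac12\}$.

Put $X_y=e^{z_y-s}\ge e^{-s}$ and $\delta=4e^{s-z_x}$. Since $F_z(s)=\sum_y\mu_y/(1+X_y)\ge\frac12$, the set $\{y:X_y\le3\}$ has $\mu$-mass at least $\frac13$. From $F_z(s)\ge b_x$ and (4),
$$0\le\sum_y\mu_y\big(p_{yx}-\sigma(z_y-s)\big)\le\sum_y\mu_y\Big(\min\{1,\delta X_y\}-\frac{X_y}{1+X_y}\Big).$$
Each bracket in the last sum is at most $\delta$. Indeed, it equals $1/(1+X_y)$ if $\delta X_y\ge1$, and is at most $\delta X_y/(1+X_y)$ otherwise.

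If $\delta\le\frac18$, each bracket with $X_y\le3$ is at most $-X_y/8\le-e^{-s}/8$. This forces $\delta\ge e^{-s}/24$, an inequality that also holds if $\delta>\frac18$. Hence
$$z_x\le2s+\log96\le12r_x+48R(\mu)+43,$$
which is the first claim.

**(iii) Removing the additive constant.** Assume (N). We check (4) with $\Gamma=1+\kappa$. Let $d=w_x-w_y$. If $d\le\Gamma$, then $4\sigma(-d/\Gamma)\ge4\sigma(-1)>1$. If $d>\Gamma$, then Lemma 3.2(b) gives $p_{yx}\le\sigma(\kappa-d)\le\sigma(-d/\Gamma)$.

Let $a=r_x+R(\mu)$. If $a\ge1$, the first claim gives $w_x\le91\Gamma a$. Suppose now that $a<1$. For every $y$,
$$\sigma(v_x)-\sigma(v_x-v_y)\le\sigma(v_y/2)-\sigma(-v_y/2)\le1-2\sigma(-v_y).$$
Averaging gives $p_{xo}\le b_x+1-2b_o$. By (1), $b_x\le b_o+r_x/4$ and $b_o\ge\frac12-R(\mu)/4$. Therefore $p_{xo}\le\frac12+\frac a4$.

Convexity of $\sigma^{-1}$ on $[\frac12,\frac34]$ now gives $L_{xo}\le a\log3$. By Lemma 3.2(a) and $D(\kappa)\le1+\kappa$, we conclude that $w_x\le\Gamma L_{xo}\le2\Gamma a$. $\square$

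## C The Regime of Small Disagreement

We deform a unanimous population into the given one and track the reward. The derivative of the reward is governed by an electrical network. The key point is that the total current in this network is bounded in terms of the reward gap between the two terminals alone.

### C.1 A Bound on the Total Current

In this subsection, $o$ is a genuine alternative, with $\mu_o>0$ and $r_o=0=\min r$. Order $A$ by $\prec$ so that $r$ is nondecreasing and $o$ comes first. Let $g_{xy}=\mu_x\mu_y\sigma'(r_x-r_y)$. Fix $z\ne o$, and let $h$ be a potential for the unit current from $z$ to $o$:
$$\sum_yg_{xy}(h_x-h_y)=\mathbf 1[x=z]-\mathbf 1[x=o].\tag{12}$$

**Lemma C.1.** *The total current $J=\sum_{y\prec x}g_{xy}|h_x-h_y|$ is at most $C(1+r_z)$.*

*Proof.* Say that an edge $\{x,y\}$ *straddles* a level $a$ if $(h_x-a)(h_y-a)\le0$. Sum (12) over $\{h>a\}$ and over $\{h\ge a\}$. Every edge leaving either set carries current outward, so

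> $(*)$ the edges that straddle any fixed level carry total current at most $2$.

**(i) Edges whose later endpoint is $\preceq z$.** Let $I\ne\emptyset$ be the set of alternatives with reward in some interval of length one and midpoint $t$. For $x\in I$, the weight $g_{xy}$ is within a factor $\sqrt e$ of $\mu_x\omega_y$, where $\omega_y=\mu_y\sigma'(t-r_y)$.

Let $a$ be a median of $h$ under $\mu(\cdot\mid I)$. For each $y$, the alternatives $x\in I$ such that $\{x,y\}$ straddles $a$ have mass at least $\mu(I)/2$. They satisfy $|h_x-h_y|\ge|h_y-a|$. Each edge is counted at most twice in this way, so $(*)$ gives $\mu(I)\sum_y\omega_y|h_y-a|\le8\sqrt e$. Hence
$$\sum_{x\in I}\sum_yg_{xy}|h_y-a|\le8e.$$
By (12), it follows that $\sum_{x\in I}\sum_yg_{xy}|h_x-a|\le8e+2$. So the edges meeting $I$ carry current at most $16e+2$. At most $1+r_z$ such intervals are needed to cover $[0,r_z]$.

**(ii) Edges whose later endpoint is $\succ z$.** Let $\nu$ be the distribution with $\nu_y\propto\mu_ye^{r_y}$, and let $a=\sum_y\nu_yh_y$. We show that a constant fraction of the current on these edges straddles this single level.

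Fix $x\succ z$ and let $K=\{y:y\prec x\}$. For $x'\succeq x$, let $\lambda^{x'}$ be the distribution on $K$ proportional to $g_{x'y}$. By (2), each $\lambda^{x'}$ is pointwise within a factor $4$ of $\nu(\cdot\mid K)$.

Run the random walk with transition probabilities proportional to $g$, and stop it when it is first in $K$. Start it either from $\nu$ or from $x$. In both cases, the law of the final position is a mixture of $\nu(\cdot\mid K)$ and the $\lambda^{x'}$. It is therefore pointwise within a factor $16$ of $\lambda^x$.

Since $z,o\in K$, the function $h$ is harmonic outside $K$. By optional stopping, the expected final value of $h$ is $a$ for the first start and $h_x$ for the second. Define
$$P_x=\sum_{y\prec x}g_{xy}(h_y-a)_+,\qquad N_x=\sum_{y\prec x}g_{xy}(h_y-a)_-.$$
The first start shows that $P_x$ and $N_x$ are within a factor $256$ of each other. The second shows that $|h_x-a|\sum_{y\prec x}g_{xy}\le16(P_x+N_x)$. Consequently,
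$$\sum_{y:\,y\prec x}g_{xy}|h_x-h_y|\le17(P_x+N_x)\le C\min\{P_x,N_x\}.$$

The edges $\{x,y\}$ with $y\prec x$ that straddle $a$ carry current at least $N_x$ if $h_x\ge a$, and at least $P_x$ otherwise. The level $a$ does not depend on $x$. Summing over $x\succ z$ and applying $(*)$ bounds the total by $C$. $\square$

The perturbation that we need is supported on different edge weights, so we transfer the bound to them.

**Lemma C.2.** *Let $k_{xy}\ge0$ be symmetric. Suppose that, for all $x$ and $S$,*
$$\sum_y\mu_yk_{xy}\le8e\,F_r'(r_x),\qquad\sum_{x\in S,\,y\notin S}\mu_x\mu_yk_{xy}\le U_r(S).$$
*Then $\sum_{y\prec x}\mu_x\mu_yk_{xy}|h_x-h_y|\le C(1+r_z)$.*

*Proof.* Define the local average
$$m(t)=\frac{\sum_y\mu_ye^{-|t-r_y|}h_y}{\sum_y\mu_ye^{-|t-r_y|}}.$$
For $y\prec x$,
$$|h_x-h_y|\le|h_x-m(r_x)|+|h_y-m(r_y)|+\int_{r_y}^{r_x}|m'(t)|\,dt.$$
By the first hypothesis and (2), the first two terms contribute at most
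$$8e\sum_x\mu_xF_r'(r_x)|h_x-m(r_x)|\le8e\sum_{x,y}\mu_x\mu_ye^{-|r_x-r_y|}|h_x-h_y|\le CJ.$$

For the third term, let $t$ differ from all the rewards, and put
$$\alpha=\sum_{r_x>t}\mu_xe^{t-r_x},\qquad\gamma=\sum_{r_y<t}\mu_ye^{r_y-t},\qquad\Phi(t)=\sum_{r_y<t<r_x}\mu_x\mu_ye^{r_y-r_x}(h_x-h_y).$$
Differentiation gives $m'(t)=2\Phi(t)/(\alpha+\gamma)^2$. By the second hypothesis, the pairs with $r_y<t<r_x$ have total weight at most $U_r(\{r>t\})\le\alpha\gamma$. So the third term contributes at most $\frac12\int|\Phi|$.

If $e^{r_y-r_x}$ is replaced by $\sigma'(r_x-r_y)$ in $\Phi(t)$, the sum becomes $\mathbf 1[0<t<r_z]$, by (12). For $d\ge0$ we have $0\le e^{-d}-\sigma'(d)\le3e^{-d}\sigma'(d)$. An edge with reward gap $d$ appears in $\Phi(t)$ for a set of $t$ of length $d$. Therefore
$$\int|\Phi|\le r_z+3J\sup_{d\ge0}de^{-d}\le r_z+2J.$$
Lemma C.1 completes the proof. $\square$

### C.2 Second-Order Stability of the Reward

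**Lemma C.3.** *Under (N) with $\kappa\le1$, we have $|r_x-w_x|\le C\kappa^2(1+w_x)$ for all $x$.*

*Proof.* We may assume that $o$ is a genuine alternative. To see this, give it mass $\epsilon$ and scale the other masses by $1-\epsilon$. The rewards stay bounded as $\epsilon\to0$, by Lemma 4.3. Every limit point solves (1), so they converge to $r$.

For $\theta\in[0,1]$, consider the population $v^\theta=(1-\theta)w+\theta v$. It has mean $w$ and satisfies (N). Its reward $r^\theta$ runs from $r^0=w$ to $r^1=r$. The Jacobian of the first-order conditions is, up to row scaling, the Laplacian of a connected network. Since $r^\theta_o=0$, the implicit function theorem shows that $r^\theta$ is smooth in $\theta$. Dots denote derivatives in $\theta$.

Fix $\theta$, and let $k_{xy}=\mathbb E\sigma'(v^\theta_x-v^\theta_y)$. The variable $Z=(v_x-v_y)-(w_x-w_y)$ has mean zero and satisfies $|Z|\le\kappa$. Hence
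$$|\dot p_{xy}|=\Big|\mathbb E\big[Z\big(\sigma'(v^\theta_x-v^\theta_y)-\sigma'(w_x-w_y)\big)\big]\Big|\le\kappa(e^\kappa-1)k_{xy}\le2\kappa^2k_{xy}.$$

The weights $k$ satisfy the hypotheses of Lemma C.2 for the reward $r^\theta$. The first follows from Lemma B.1 with $\xi=v^\theta_x$. The second holds because $k_{xy}\le p^\theta_{yx}$ and $U_{p^\theta}=U_{r^\theta}$.

Differentiating (1) gives
$$\sum_yg_{xy}(\dot r_x-\dot r_y)=\sum_y\mu_x\mu_y\dot p_{xy}.$$
Multiply by $h_x$ and sum over $x$. By (12), the symmetry of $g$ and the skew-symmetry of $\dot p$,
$$\dot r_z=\dot r_z-\dot r_o=\sum_{y\prec x}\mu_x\mu_y\,\dot p_{xy}(h_x-h_y).$$
Lemmas C.2 and 4.3 now give $|\dot r_z|\le C\kappa^2(1+r^\theta_z)\le C\kappa^2(1+w_z)$. Integrating over $\theta$ proves the claim. $\square$

### C.3 Proof of Lemma 4.6

Choose $\kappa_0\le1$ so that Lemma C.3 gives $|r_y-w_y|\le(1+w_y)/4$ for all $y$. If $w_x\ge1$, both bounds follow from Lemma C.3. So let $w_x<1$, in which case $r_x\le8e<22$ by Lemma 4.3.

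By Lemma 3.2(b), applied to the pairs $(o,y)$,
$$|F_r(0)-F_w(0)|\le C\kappa^2F_w(0),\tag{13}$$
and $F_w(0)$ is within a constant factor of $F_r(0)=b_o$. By (2), so is $F_w'(t)$ for every $t\in[0,22]$.

**(i) Comparing slopes.** We claim that $|F_r'(t)-F_w'(t)|\le C\kappa^2b_o$ on $[0,22]$. For $s\ge0$ and $X=e^{-s}$, let
$$f_t(s)=\sigma'(t-s)-e^t\sigma(-s)=\frac{e^tX}{(1+e^tX)^2}-\frac{e^tX}{1+X}.$$
This is $X^2$ times a smooth function of $(t,X)\in[0,22]\times[0,1]$, so $|f_t'(s)|\le Ce^{-2s}$. By Lemma C.3 and the choice of $\kappa_0$,
$$|f_t(r_y)-f_t(w_y)|\le C\kappa^2(1+w_y)e^{-3w_y/2}\le C\kappa^2\sigma(-w_y).$$
Averaging over $y\sim\mu$ and using (13) proves the claim.

Integrating the claim over $[0,r_x]$ shows that $F_w(r_x)-F_w(0)$ differs from $b_x-b_o$ by at most $C\kappa^2b_ow_x$. Since $F_w'\ge b_o/C$ on $[0,22]$,
$$|r_x-w_x|\le C\kappa^2w_x+\frac{C|E|}{b_o},\qquad E:=(b_x-b_o)-\big(F_w(w_x)-F_w(0)\big).\tag{14}$$

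**(ii) The first-order bound.** We have
$$E=\int_0^1\mathbb E\big[v_x\big(F_v'(\theta v_x)-F_w'(\theta w_x)\big)\big]\,d\theta.$$
By (N), each $\theta v_x-v_y$ is within $\kappa$ of its mean. So $F_v'(\theta v_x)$ is within a factor $e^\kappa$ of $F_w'(\theta w_x)$, and $|E|\le C\kappa\,b_ow_x$.

**(iii) The second-order bound.** By Lemma 3.2 and $D(\kappa)\le1+\kappa^2/12$,
$$|L_{xy}-(w_x-w_y)|\le\min\{1,\ \kappa^2(w_x+w_y)\}.$$
Since $w_x<1$, this gives $|p_{xy}-\sigma(w_x-w_y)|\le C\kappa^2(w_x+w_y)e^{-w_y}$. The same holds with $o$ in place of $x$. Under $y\sim\mu$, the variables $w_y$ and $e^{-w_y}$ have nonpositive covariance. Hence
$$|E|\le C\kappa^2\big(w_x+W(\mu)\big)\sum_y\mu_ye^{-w_y}\le C\kappa^2b_o\big(w_x+W(\mu)\big).$$

Substituting (ii) and (iii) into (14) proves the lemma. $\square$

## D Proof of Lower Bounds

**Lemma D.1.** *Let $A=\{0,\dots,m\}$, $w_0=0$ and $0<\tau<\infty$. Fix prices $\lambda_1,\dots,\lambda_m>0$. For large $M$, let $\pi_{\rm ref}(x)=e^{-M\lambda_x}$ for $x\ge1$, with the remaining mass on $0$. As $M\to\infty$:*

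*(a) The set $\{(M\pi_x)_{x\ge1}:\pi\in\Pi\}$ converges in Hausdorff distance to $\{\zeta\ge0:\sum_x\lambda_x\zeta_x\le\tau\}$.*

*(b) Suppose that $\pi^M$ maximizes $\sum_x\pi_x\rho^M_x$ over $\Pi$, where $\rho^M_x-\rho^M_0\to\rho_x$. Suppose also that $w_1>0$, $\lambda_1=\rho_1$, and $\lambda_x>\rho_x$ for $x\ge2$. Then*
$${\sf Dist}(\pi^M)\to\max_{x\ge1}\frac{w_x/\lambda_x}{w_1/\lambda_1}.$$

*Proof.* We have
$$\mathrm{KL}(\pi\|\pi_{\rm ref})=M\sum_{x\ge1}\lambda_x\pi_x+\sum_{x\ge0}\pi_x\log\pi_x+o(1).$$
The second sum is bounded, so every feasible policy has $\pi_x=O(1/M)$ for $x\ge1$. For policies of this size, the second sum is uniformly $o(1)$. This proves (a).

In (b), the limiting linear program has the unique maximizer $(\tau/\lambda_1)e_1$. Hence $MW(\pi^M)\to\tau w_1/\lambda_1$, while $MW^*\to\tau\max_xw_x/\lambda_x$. $\square$

### D.1 Proof of Theorem 5.1

In both constructions, we use Lemma D.1 with $\mu=\pi_{\rm ref}$.

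For NLHF, take $v=(0,\epsilon,\beta)$ with prices $\lambda_1=T(\epsilon)$ and $\lambda_2=(1+\epsilon)T(\beta)$. The game is symmetric and zero-sum, so the NLHF policy $\pi^M$ is a best response to itself. It therefore maximizes the linear objective with coefficients $\rho^M_x=\sum_y\pi^M_yT(v_x-v_y)$. Since $\pi^M$ converges to the point mass at $0$, we have $\rho^M_x\to T(v_x)$. The limiting distortion is thus at least $D(\beta)/((1+\epsilon)D(\epsilon))$. Let $\epsilon\to0$.

For clipped RLHF, take $v=(0,c,\beta)$ with prices $\lambda_1=c$ and $\lambda_2=2c$. Here $r=v$, and $r_{\min}\to\sigma^{-1}(\frac12-\frac{c^3}{16})\in(-c,0)$. So the clipped reward converges to $(0,c,\rho_2)$ with $\rho_2<2c$. The limiting distortion is $\beta/(2c)$. $\square$

### D.2 Proof of Theorem 5.2

Let $0<\epsilon\le\kappa$, let $q>0$ be small, and let $H$ be large. Take $\beta=H+\kappa$ and the following population on $A=\{0,1,2,3\}$.

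| Probability | $v_0$ | $v_1$ | $v_2$ | $v_3$ |
|---|---|---|---|---|
| $1-q-q^2$ | $0$ | $0$ | $0$ | $H$ |
| $q$ | $0$ | $\kappa$ | $0$ | $H$ |
| $q^2$ | $0$ | $\kappa$ | $\epsilon$ | $H+\kappa$ |

The entries of the difference of any two rows span an interval of length $\kappa$, so the disagreement is $\kappa$. By (1), $r_0=0$ and $r_1,r_2,r_3>0$.

Let $\mu$ tend to the point mass at $3$, keeping full support. Then (1) gives $\sigma(r_x-r_3)\to p_{x3}$, so $r_x\to L_{x3}-L_{03}$. As $H\to\infty$, this limit tends to $\log(\mathbb Ee^{v_x-v_3}/\mathbb Ee^{-v_3})$. Explicitly,
$$r_1\to\log\frac{1+q(e^\kappa-1)}{1-q^2+q^2e^{-\kappa}},\qquad r_2\to\log\frac{1-q^2+q^2e^{\epsilon-\kappa}}{1-q^2+q^2e^{-\kappa}}.$$
Meanwhile $w_1=(q+q^2)\kappa$ and $w_2=q^2\epsilon$. Letting $q\to0$ and then $\epsilon\to0$, we obtain
$$\frac{r_1}{w_1}\to\frac{e^\kappa-1}\kappa,\qquad\frac{r_2}{w_2}\to e^{-\kappa}.$$

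For each fixed choice of these parameters, apply Lemma D.1 with $\lambda_1=r_1$, $\lambda_2=(1+\epsilon)r_2$ and $\lambda_3=2r_3$. The limiting distortion is at least
$$\frac{r_1/w_1}{(1+\epsilon)\,r_2/w_2},$$
which can be made arbitrarily close to $e^\kappa(e^\kappa-1)/\kappa$. $\square$

### D.3 Proof of Theorem 5.3

Let $k=\min\{\kappa,\beta\}$, $0<\epsilon<k$ and $A=\{0,\dots,N\}$. Choose $q$ so that $qT(k-\epsilon)=(1-q)T(\epsilon)$. For each $j\ge1$, define a population with two types:

- With probability $q$, $v_j=k-\epsilon$ and all other utilities are $0$.
- With probability $1-q$, $v_i=\epsilon$ for $i\notin\{0,j\}$, and $v_0=v_j=0$.

Its disagreement is at most $k$. By the choice of $q$, all win rates among $1,\dots,N$ equal $\frac12$, and all these alternatives have the same win rate against $0$. So $p$ does not depend on $j$. For $i\notin\{0,j\}$,
$$\frac{w_i}{w_j}=\frac{(1-q)\epsilon}{q(k-\epsilon)}=\frac{D(\epsilon)}{D(k-\epsilon)}.$$

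Take $\mu=\pi_{\rm ref}$ as in Lemma D.1, with all prices equal to $1$. Let $s$ be the largest mass that a feasible policy can place outside $0$. As $M\to\infty$, some feasible policy places mass $(1-o(1))s$ on $j$ alone. This follows from Lemma D.1(a) if $\tau<\infty$ and is trivial if $\tau=\infty$.

The algorithm's expected output does not depend on $j$, so it gives some $j$ mass at most $s/N$. On population $j$, its expected welfare is at most $s(w_i+w_j/N)$. Its distortion is therefore at least
$$\frac{1-o(1)}{D(\epsilon)/D(k-\epsilon)+1/N}.$$
Letting $M\to\infty$, then $N\to\infty$, and finally $\epsilon\to0$ gives $D(k)$. $\square$
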